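\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mymid}{\,|\,}

\title{A First-Order Proof of the Score-Based Density Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score-based density formula of Li and Yan writes a log-density as an integral of
denoising errors along a diffusion, and thereby explains why the training objective of a
diffusion model can stand in for a log-likelihood. Existing proofs of the formula and of its
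information-theoretic equivalents use second-order tools, such as It\^o calculus, the heat
equation, or Stein's lemma applied to the score. In this paper, we prove it by differentiating,
once, the statement that a likelihood ratio has mean one. The proof contains no stochastic
calculus, no second derivative and no integration by parts. It covers every data distribution,
and a single use of Jensen's inequality supplies all the integrability it needs. We also give
short proofs of the two boundary limits under weaker assumptions, so that the density formula
holds for every density at almost every data point.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Diffusion generative models corrupt data with Gaussian noise and learn to undo the corruption
\citep{ho2020,song2021}. They are trained on a weighted sum of denoising errors, which is usually
derived as a bound on the log-likelihood. \citet{li2024} showed that, in continuous time and with
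exact scores, the bound is an identity. If $\rho_t$ is the density of
$X_t\overset{\mathrm d}{=}\sqrt{1-t}\,X_0+\sqrt t\,Z$, where $Z\sim\mathcal N(0,I_d)$ is
independent of $X_0$, then under regularity assumptions
\begin{equation}\label{eq:density}
\log\rho_0(x)=-\frac d2\log(2\pi e)-\int_0^1D(t,x)\,\dd t,
\end{equation}
where
\begin{equation}\label{eq:D}
D(t,x)\coloneqq\frac{1}{2(1-t)}\,\E\Big[\Big\|\frac{X_t-\sqrt{1-t}\,X_0}{t}
+\nabla\log\rho_t(X_t)\Big\|^2\,\Big|\,X_0=x\Big]-\frac{d}{2t}.
\end{equation}
Their main theorem is the version of \eqref{eq:density} between two times $0<t_1<t_2<1$, and it
assumes nothing about the law of $X_0$.

The same identity appears in information theory \citep{verdu2010,kong2023}, and it has several
proofs. The direct ones share a detour: they produce a Laplacian, through It\^o's formula or
the heat equation, and then remove it by integrating by parts. Yet the statement involves only
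first derivatives.

In this paper, we give a proof that avoids the detour. Fix $x$, put $U=X_0-x$ and
$Y_s=Z+sU$, and let $f_s$ be the logarithm of the ratio of the density of $Y_s$ to the
density of $Z$. Then $e^{-f_s(Y_s)}$ is a likelihood ratio, so its mean is $1$ for every $s$.
Since $s\mapsto Y_s$ is a straight line, the ordinary chain rule and Bayes' rule give
\begin{equation}\label{eq:idea}
0=-\frac{\dd}{\dd s}\,\E\big[e^{-f_s(Y_s)}\big]
=\E\big[\partial_sf_s(Z)\big]+\frac1s\,\E\big[\|\nabla f_s(Z)\|^2\big].
\end{equation}
With $s=\sqrt{(1-t)/t}$, this is the theorem in differential form. Section~\ref{sec:results}
states the results and compares the argument with earlier ones, including the work of
\citet{han2014} and \citet{bauer2021} to which it is closest. Section~\ref{sec:proof} contains
the complete proof.

\section{Problem set-up}

Let $X_0$ have an arbitrary law on $\R^d$, and let $(B_t)$ be an independent standard Brownian
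motion. The forward process studied by \citet{li2024} is
\begin{equation}\label{eq:sde}
\dd X_t=-\frac{X_t}{2(1-t)}\,\dd t+\frac{\dd B_t}{\sqrt{1-t}}\qquad(0\le t<1).
\end{equation}
We need only its transition law: given $X_0=x$, the vector $X_t$ is distributed as
$\sqrt{1-t}\,x+\sqrt t\,Z$. Expectations conditional on $X_0=x$ refer to this law, so they are
defined for every $x\in\R^d$. Writing $\phi$ for the density of $\mathcal N(0,I_d)$, the
unconditional density of $X_t$ is
\begin{equation}\label{eq:rho}
\rho_t(v)=t^{-d/2}\,\E\Big[\phi\Big(\frac{v-\sqrt{1-t}\,X_0}{\sqrt t}\Big)\Big]\qquad(0<t<1).
\end{equation}
All norms are Euclidean.

\section{The score-based density formula}\label{sec:results}

\subsection{Main results}

The following is Theorem~1 of \citet{li2024}.

\begin{theorem}\label{thm:main}
Let $X_0$ have any distribution on $\R^d$, and define $D$ by \eqref{eq:D}. For all $x\in\R^d$
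and $0<t_1<t_2<1$,
\[
\E\big[\log\rho_{t_2}(X_{t_2})-\log\rho_{t_1}(X_{t_1})\mymid X_0=x\big]
=\int_{t_1}^{t_2}D(t,x)\,\dd t,
\]
and both sides are finite.
\end{theorem}

To pass from Theorem~\ref{thm:main} to \eqref{eq:density}, one needs the limits as $t\to1$ and
$t\to0$. They play no part in the proof of the theorem, and we prove them in
Appendices~\ref{app:one} and~\ref{app:zero}. \citet[Proposition~1]{li2024} obtain the first
limit when $X_0$ has a finite second moment. That assumption can be dropped.

\begin{prop}\label{prop:one}
For any distribution of $X_0$ and any $x\in\R^d$,
\[
\lim_{t\to1-}\E[\log\rho_t(X_t)\mymid X_0=x]=-\frac d2\log(2\pi e).
\]
\end{prop}

For the second limit, \citet[Proposition~2]{li2024} assume that $\log\rho_0$ has a bounded
Hessian, which makes $\rho_0$ positive and continuous everywhere. It is enough that
$\rho_0(x)>0$ and that $x$ is a Lebesgue point, meaning that
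$r^{-d}\int_{\|v\|\le r}|\rho_0(x+v)-\rho_0(x)|\,\dd v\to0$ as $r\to0$.

\begin{prop}\label{prop:zero}
If $X_0$ has a density $\rho_0$, and $x$ is a Lebesgue point of $\rho_0$ with $\rho_0(x)>0$, then
\[
\lim_{t\to0+}\E[\log\rho_t(X_t)\mymid X_0=x]=\log\rho_0(x).
\]
\end{prop}

Together, the three results give \eqref{eq:density}, as an improper integral, at every such $x$.
This includes every point where $\rho_0$ is positive and continuous. By Lebesgue's
differentiation theorem, it also includes $\rho_0$-almost every point, whatever the density.

\subsection{Comparison with other proofs}\label{sec:comparison}

\paragraph{Equivalent statements.}
In the notation of \eqref{eq:idea}, $-\E[f_s(Z)]$ is the relative entropy of the law of $Z$ with
respect to that of $Y_s$. Theorem~\ref{thm:main} is therefore the integrated form of the
pointwise I-MMSE relation of \citet{kong2023}, who trace it to \citet{palomar2006}. It is also
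the case of the mismatched estimation formula of \citet{verdu2010}, or of the relative de Bruijn
identity \citep{lyu2009}, in which the true input is a point mass. Averaging over $x$ gives the
I-MMSE relation of \citet{guo2005}. We use none of these results.

\paragraph{Proofs by stochastic calculus.}
\citet{li2024} apply It\^o's formula to $\log\rho_t(X_t)$, express the time derivative and the
Laplacian of $\log\rho_t$ through posterior moments, and finish with Stein's lemma.
\citet[Lemma~1]{chewi2025} shorten this by using the Fokker--Planck equation, for continuous
densities with a finite second moment. It\^o's formula and the Laplacian remain.
\citet{venkat2012} obtain pathwise versions of the mismatched formula from Girsanov's theorem.

\paragraph{Proofs by integration by parts.}
This is the route of \citet{lyu2009} and \citet{kong2023}. Justifying its steps takes care: the
rigorous relative de Bruijn identity of \citet[Proposition~1.5]{klartag2024} assumes a finite
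fourth moment and a finite initial relative entropy, and neither is available in
Theorem~\ref{thm:main}. The most economical form of the route that we know first establishes
\begin{equation}\label{eq:pde}
s\,\partial_sf_s(y)=y^\top\nabla f_s(y)-\Delta f_s(y)-\|\nabla f_s(y)\|^2,
\end{equation}
and then cancels the first two terms on the right by Gaussian integration by parts. Written out
in full, it needs the first derivatives of $f_s$ and a growth bound, just as our proof does. It
also needs the second derivatives, the equation \eqref{eq:pde}, and Stein's lemma with its
hypotheses checked. Our proof replaces these three ingredients by the substitution $y=z+su$ and
the chain rule.

\paragraph{Origin of the ingredients.}
\citet{han2014} differentiate with the signal and the noise held fixed, and so prove the averaged
I-MMSE and de Bruijn identities without integrating by parts. Their calculation relies on the
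signal being drawn from the same prior that defines the posterior, which fails once we condition
on $X_0=x$. The weight $e^{-f_s(Y_s)}$ overcomes this. The device of reweighting by a likelihood
ratio, differentiating along sample paths and then undoing the weight was used by
\citet[Section~4]{bauer2021} to build gradient estimators for variational autoencoders. The
Jensen bound in \eqref{eq:jensen} is familiar from empirical Bayes theory \citep{jiang2009}. Our
contribution is the observation that these elementary devices suffice to prove
Theorem~\ref{thm:main} in full generality.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $x\in\R^d$. Let $U$ have the unconditional law of $X_0-x$, and let
$Z\sim\mathcal N(0,I_d)$ be independent of $U$. For $s>0$ and $y\in\R^d$, put
$W\coloneqq y-sU$ and
\[
f_s(y)\coloneqq\log\frac{\E[\phi(W)]}{\phi(y)},
\qquad
\langle h\rangle\coloneqq\frac{\E[h\,\phi(W)]}{\E[\phi(W)]}.
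\]
Thus $\langle\cdot\rangle$, which depends on $(s,y)$, averages over $U$ given $Z+sU=y$. The
derivatives of $\phi(W)$ in $y$ and $s$ are $-W\phi(W)$ and
$U^\top W\phi(W)=s^{-1}(y-W)^\top W\phi(W)$. For $(s,y)$ in a compact set they are bounded
uniformly in $U$, so $f$ is continuously differentiable, with
\begin{equation}\label{eq:derivatives}
\nabla f_s(y)=s\langle U\rangle,\qquad\partial_sf_s(y)=\langle U^\top W\rangle .
\end{equation}

\paragraph{Rescaling.}
For $s=\sqrt{(1-t)/t}$, formula \eqref{eq:rho} reads
\begin{equation}\label{eq:rescale}
\rho_t\big(\sqrt{1-t}\,x+\sqrt t\,y\big)=t^{-d/2}\,\E[\phi(y-sU)]=t^{-d/2}\phi(y)e^{f_s(y)}.
\end{equation}
Evaluating the logarithm of this identity, and its gradient in $y$, at $y=Z$ gives
\begin{equation}\label{eq:dictionary}
\E[\log\rho_t(X_t)\mymid X_0=x]=\E[f_s(Z)]-\frac d2\log(2\pi et),
\qquad
D(t,x)=\frac{\E[\|\nabla f_s(Z)\|^2]}{2t(1-t)}-\frac d{2t}.
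\end{equation}
Let $a<b$ be the values of $s$ at $t_2$ and $t_1$, respectively. Since
$\dd s/s=-\dd t/(2t(1-t))$, the theorem says that
\begin{equation}\label{eq:goal}
\E[f_a(Z)]-\E[f_b(Z)]=\int_a^b\E\big[\|\nabla f_s(Z)\|^2\big]\,\frac{\dd s}{s}.
\end{equation}

\paragraph{Differentiating the likelihood ratio.}
Given $U$, the vector $Y_s\coloneqq Z+sU$ has density $\phi(y-sU)$. Hence
\begin{equation}\label{eq:bayes}
\E\big[e^{-f_s(Y_s)}h(U,Y_s)\big]
=\int e^{-f_s(y)}\,\E[h(U,y)\phi(W)]\,\dd y
=\int\langle h(U,y)\rangle\,\phi(y)\,\dd y
\end{equation}
whenever $h\ge0$ or $\int\langle|h|\rangle\phi<\infty$. It follows that
\begin{align*}
0&\overset{\text{(i)}}{=}\E\big[e^{-f_a(Y_a)}-e^{-f_b(Y_b)}\big]\\
&\overset{\text{(ii)}}{=}\E\int_a^be^{-f_s(Y_s)}
   \big\{(\partial_sf_s)(Y_s)+U^\top\nabla f_s(Y_s)\big\}\,\dd s\\
&\overset{\text{(iii)}}{=}\int_a^b\!\!\int
   \big\{\partial_sf_s(y)+\langle U\rangle^\top\nabla f_s(y)\big\}\phi(y)\,\dd y\,\dd s\\
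&\overset{\text{(iv)}}{=}\E[f_b(Z)]-\E[f_a(Z)]
   +\int_a^b\E\big[\|\nabla f_s(Z)\|^2\big]\,\frac{\dd s}{s},
\end{align*}
which is \eqref{eq:goal}. Step (i) is \eqref{eq:bayes} with $h=1$; step (ii) is the chain rule;
step (iii) is \eqref{eq:bayes} again; and step (iv) uses $\langle U\rangle=\nabla f_s(y)/s$. The
last two steps also use Fubini's theorem. By \eqref{eq:bayes} for nonnegative $h$, the next claim
shows that every integral above converges absolutely, and this completes the proof.

\begin{claim}\label{claim:bound}
Let $c_b\coloneqq-\log\E[e^{-b^2\|U\|^2}]$, which is finite for every law of $U$. For
$0<s\le b$ and $y\in\R^d$,
\[
|f_s(y)|\le\tfrac12\|y\|^2+c_b,
\qquad
|\partial_sf_s(y)|+\langle\|U\|\rangle\,\|\nabla f_s(y)\|\le\frac{12\|y\|^2+8c_b}{s}.
\]
\end{claim}

\paragraph{Proof of Claim~\ref{claim:bound}.}
Jensen's inequality and the bound $\frac12\|W\|^2\le\|y\|^2+b^2\|U\|^2$ give
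\begin{equation}\label{eq:jensen}
0\le\tfrac12\langle\|W\|^2\rangle\le\log\big\langle e^{\|W\|^2/2}\big\rangle
=-\log\E\big[e^{-\|W\|^2/2}\big]\le\|y\|^2+c_b.
\end{equation}
The first assertion follows because $-\log\E[e^{-\|W\|^2/2}]=\frac12\|y\|^2-f_s(y)$. For the
second, \eqref{eq:derivatives} and $s\|U\|\le\|y\|+\|W\|$ show that $s$ times its left side is
at most
\[
2\big\langle(\|y\|+\|W\|)^2\big\rangle\le4\|y\|^2+4\langle\|W\|^2\rangle\le12\|y\|^2+8c_b.
\tag*{$\square$}
\]

\section{Discussion}

The score-based density formula follows from the fact that a likelihood ratio keeps mean one as
the noise level varies. The diffusion \eqref{eq:sde} enters only through its transition law, so we
may replace its paths by straight lines, along which first-order calculus suffices. No moments
of the data are needed, because the only constant in the proof, $c_b$, is always finite.

Steps (i)--(iii) do not use the Gaussian form of $\phi$, apart from smoothness, positivity and
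integrability. It would be interesting to find the other noise distributions for which they yield
a useful density formula. We have not addressed the error made in discretizing
\eqref{eq:density}, a question raised by \citet{li2024}.

\appendix

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

As $t\to1$ we have $s\to0$. Bounded convergence gives $\E[\phi(y-sU)]\to\phi(y)$, that is,
$f_s(y)\to0$ for each $y$. By Claim~\ref{claim:bound}, $|f_s(y)|\le\frac12\|y\|^2+c_1$ for
$s\le1$, so $\E[f_s(Z)]\to0$ by dominated convergence. The first identity in
\eqref{eq:dictionary} now gives the limit. \hfill$\square$

\section{Proof of Proposition~\ref{prop:zero}}\label{app:zero}

We use the classical theorem on approximate identities
\citep[Chapter~I, Theorem~1.25]{stein1971} in the following special case. If $x$ is a Lebesgue
point of $\rho_0\in L^1(\R^d)$ and $K$ is the density of $\mathcal N(m,\sigma^2I_d)$, with
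$m\in\R^d$ and $\sigma>0$, then
\begin{equation}\label{eq:approx}
\lim_{s\to\infty}\int\rho_0(x+v/s)K(v)\,\dd v=\rho_0(x).
\end{equation}
As $t\to0$ we have $s\to\infty$, and \eqref{eq:rescale} can be written as
\[
\rho_t\big(\sqrt{1-t}\,x+\sqrt t\,y\big)=(1-t)^{-d/2}g_s(y),
\qquad
g_s(y)\coloneqq\int\rho_0(x+v/s)\,\phi(y-v)\,\dd v.
\]
It therefore suffices to show that $\E[\log g_s(Z)]\to\log\rho_0(x)$.

Applying \eqref{eq:approx} to $\mathcal N(y,I_d)$ gives $g_s(y)\to\rho_0(x)$ for each $y$, and
applying it to $\mathcal N(0,2I_d)$ gives $\E[g_s(Z)]\to\rho_0(x)$. Moreover,
$\phi(y-v)\ge(2\pi)^{-d/2}e^{-\|y\|^2}e^{-\|v\|^2}$ and $\rho_0(x)>0$. So \eqref{eq:approx} for
$\mathcal N(0,\frac12I_d)$ provides constants $C$ and $s_0$ such that
$\log g_s(y)\ge-\|y\|^2-C$ for all $y$ and all $s\ge s_0$. Consequently,
\[
\log\rho_0(x)
\overset{\text{(i)}}{\le}\liminf_{s\to\infty}\E[\log g_s(Z)]
\le\limsup_{s\to\infty}\E[\log g_s(Z)]
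\overset{\text{(ii)}}{\le}\lim_{s\to\infty}\log\E[g_s(Z)]=\log\rho_0(x).
\]
Step (i) is Fatou's lemma with this integrable lower bound, and step (ii) is Jensen's
inequality. \hfill$\square$

\end{document}
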